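# Subspace Clustering Below the $n^{-1/2}$ Observation Rate with Many Subspaces

Claude

*Autonomous unpublished manuscript*

In this paper we cluster $N$ points from $L$ subspaces of $\mathbb R^n$ when each entry is observed with probability $\rho$. Shi and Iyengar [SI20, Ch. 9], reporting joint work with Y. Wang, show that CoCoSSC makes no false connections at $\rho\gtrsim\chi^{2/3}n^{-1/3}+n^{-2/5}$, where $\chi$ is the subspace affinity. They ask whether $n^{-1/2}$ can be reached with unknown norms, and they expect that rate to be optimal.

We reach this rate and then go below it. For random or slightly perturbed subspaces of fixed dimension $d\ge2$, with $L=N^\kappa$ equal clusters and any fixed $\kappa\in(0,1)$, we cluster exactly in polynomial time when
$$\rho\ \ge\ n^{-1/2}\exp\Big(-(1-\varepsilon)\frac{(\sqrt{\log N}-\sqrt{\log L})^2}{2(d-1)}\Big).$$
For $L\ge\sqrt N$ and large $n$, this exponent is optimal among methods that certify each link with boundedly many points.

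Section 1 states the results. Section 2 gives the algorithm and the main proofs, Sect. 3 supplies the technical details, and Sect. 4 discusses what remains open.

## 1 Main Results About Coincidence Clustering

The points are partitioned into clusters $\mathcal S_1,\dots,\mathcal S_L$ of sizes $N_1,\dots,N_L$. Point $i$ is observed on a set $\Omega_i\subseteq[n]$. Each coordinate belongs to $\Omega_i$ with probability $\rho$, independently of everything else. The projection $\mathbf P_i$ sets the other coordinates to zero.

**Definition 1.1 (Exact Clustering)** A method *clusters exactly* if it returns the partition $\{\mathcal S_\ell\}$.

When no cluster is a singleton, setting $c_{ij}=1$ for distinct points in the same returned cluster gives the subspace detection property (SDP) of [WX16, SI20]: every $\boldsymbol c_i$ is non-zero and is supported on the cluster of $i$. Exact clustering is stronger, because the SDP allows a cluster to fall apart.

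### 1.1 The Non-Uniform Semi-Random Model

We begin with the model of [SI20], allowing arbitrary scales and allowing noise and missing entries together.

**Definition 1.2 (Non-Uniform Semi-Random Model)** The matrices $\mathbf U_\ell\in\mathbb R^{n\times d_\ell}$ are deterministic, have orthonormal columns, and satisfy $\max_t\|\boldsymbol e_t^\top\mathbf U_\ell\|^2\le\mu d_\ell/n$. For $i\in\mathcal S_\ell$ we observe
$$\boldsymbol x_i=r_i\mathbf P_i(\mathbf U_\ell\boldsymbol\alpha_i+\sigma\boldsymbol z_i),\qquad \boldsymbol z_i\sim\mathcal N(0,\mathbf I/n),$$
where $r_i>0$ is unknown. All $\boldsymbol\alpha_i$ and $\boldsymbol z_i$ are independent. Each $\boldsymbol\alpha_i$ has density in $[\underline C,\overline C]$ relative to the uniform law on the unit sphere. Write $d=\max_\ell d_\ell$ and $\chi_{k\ell}=\|\mathbf U_k^\top\mathbf U_\ell\|_F$.

**Theorem 1.1 (Fixed Subspaces)** *Let $\Lambda=\log(\overline CnN)$. There is an absolute constant $K_0$ with the following property. Suppose that, for all $k\ne\ell$,*
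$$\rho\ge K_0(1+\sigma^2)\Lambda\sqrt{\frac{\mu d}{n}},\qquad \frac{\chi_{k\ell}}{\sqrt{d_kd_\ell}}\le\frac1{K_0\Lambda\sqrt d},\qquad N_\ell\ge \frac{K_0\log N}{\underline C}.$$
*Link $i$ and $j$ when the absolute cosine of $\boldsymbol x_i$ and $\boldsymbol x_j$ exceeds $\rho/(8(1+\sigma^2)\sqrt d)$. With probability $1-O(N^{-10})$, the connected components are the clusters.*

**Remark 1.1** This answers the question in [SI20, Sect. 9.5]. The affinity condition keeps inner products across clusters below order $d^{-1/2}$, whereas condition (9.6) there asks for order $d^{-1}$. Thresholding correlations, and its tolerance to large Gaussian noise, are due to Heckel and Bölcskei [HB15]. Theorem 1.1 is a short extension to sparse sampling and serves as our baseline.

For worst-case subspaces there is an obstruction to doing better. In the *planted coloring* problem, $N$ vertices receive independent uniform labels in $[L]$. Vertices with equal labels are adjacent, and other pairs are adjacent independently with probability $p$. The task is to recover the partition.

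**Proposition 1.1** *Fix $d$, $a>0$ and $\kappa\in(0,1)$. Let $n$ be a multiple of $d$ with $N^6\le n\le N^{O(1)}$, and let $\rho^2n\le N^{-a}$. Suppose a polynomial-time method clusters exactly, with probability $1-o(1)$, all instances of Definition 1.2 with*
$$\sigma=0,\quad \mu=\underline C=\overline C=1,\quad \chi_{k\ell}=O(\sqrt{\log N/n}),\quad N_\ell\ge N^{1-\kappa}/2.$$
*Then planted coloring with $L=\lceil N^\kappa\rceil$ and $p=2^{-\lceil2/a\rceil}$ is solvable in randomized polynomial time.*

For $\kappa>1/2$ the planted cliques are smaller than $\sqrt N$, and the problem is believed to be hard. See [KVWX23] for low-degree evidence at $p=1/2$.

### 1.2 The Smoothed and Fully Random Models

A small random perturbation of the subspaces, in the sense of smoothed analysis [ST04], removes this obstruction.

**Definition 1.3 (Smoothed Model)** Let $\mathbf U_\ell=\bar{\mathbf U}_\ell+\nu\mathbf G_\ell\in\mathbb R^{n\times d}$ with $0<\nu\le1$. The $\bar{\mathbf U}_\ell$ are arbitrary deterministic matrices whose squared row norms are at most $\mu d/n$. All entries of the $\mathbf G_\ell$ are independent $\mathcal N(0,1/n)$.

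Given the bases, the $\boldsymbol\alpha_i$ are independent unit vectors with densities in $[\underline C,\overline C]$. These densities may depend on $i$ and on the bases. For $i\in\mathcal S_\ell$ we observe $\Omega_i$ and $\boldsymbol x_i=\mathbf P_i\boldsymbol y_i$, where $\boldsymbol y_i=r_i\mathbf U_\ell\boldsymbol\alpha_i$. The scales $r_i>0$ are unknown and may be chosen adversarially. We assume $\mu,\ 1/\nu,\ \overline C,\ 1/\underline C\le N^{o(1)}$.

There is no affinity condition, and the $\bar{\mathbf U}_\ell$ may all be equal. For $d\ge2$ and $\kappa\in(0,1)$, put
$$q=d-1,\qquad a^*=\frac{(1-\sqrt\kappa)^2}{q},\qquad h=\frac{\sqrt\kappa(1-\sqrt\kappa)}{q}.$$
The next theorem is our main result.

**Theorem 1.2 (Smoothed Subspaces)** *Fix $d\ge2$, $\kappa\in(0,1)$ and $0<a_0<a^*$. In the smoothed model, suppose that $N^{4/(3q)}\le n\le N^{O(1)}$ and*
$$\rho\ge n^{-1/2}N^{-a_0/2}.$$
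*The algorithm of Sect. 2.2, given $d,\kappa,a_0,\rho$, runs in polynomial time. With probability $1-O(N^{-10})$ it outputs precisely the clusters that have at least $N^{1-\kappa}$ points. This remains true if an adversary changes each observed entry of each $\boldsymbol y_i$ by at most $N^{-h}\|\boldsymbol y_i\|/\sqrt n$.*

**Corollary 1.1 (The Fully Random Model)** *Theorem 1.2 holds for independent, uniformly random $d$-dimensional subspaces, with coefficients in orthonormal bases distributed as in Definition 1.2.*

*Proof* Realize the subspaces as the spans of the $\mathbf G_\ell$. Outside an event of probability $Le^{-\Omega(n)}$, every orthonormal basis of such a span is $\mathbf G_\ell\mathbf B$ with $\mathbf B$ of condition number at most $2$. The map $\boldsymbol\alpha\mapsto\mathbf B\boldsymbol\alpha/\|\mathbf B\boldsymbol\alpha\|$ changes the density bounds by at most a factor $2^d$. The scalar $\|\mathbf B\boldsymbol\alpha_i\|$ is absorbed in $r_i$. □

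**Remark 1.2** In this model, [SI20, Corollary 9.1] requires $\rho\gtrsim n^{-2/5}$. The guarantees of [HB15, CJW17, TV18] allow at most a constant fraction of missing entries. The results of [EBN12, PN16] allow much sparser sampling, but they learn the subspaces and need more than $n$ points per subspace. Theorem 1.2 applies even when $\rho N_\ell\to0$, so that most coordinates of a subspace are never seen.

**Remark 1.3** Spectral methods estimate the row space of an incoherent, well-conditioned rank-$Ld$ matrix down to $\rho\approx Ld/\sqrt{nN}$ [CLC+21]. For small $\kappa$ this is below our rate, but for $L\ge\sqrt N$ it gives nothing below $n^{-1/2}$. Even [Eve26] proves a low-degree barrier at $\min\{n^{-1/2},L/\sqrt{nN}\}$, up to logarithms, for noiseless mixtures with centers on the hypercube and $n\ge L^2$. Theorem 1.2 shows that smoothed subspaces can be clustered polynomially below this rate for every $\kappa\in[1/2,1)$.

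### 1.3 Optimality of the Exponent

**Definition 1.4 (Sound Certificate Rule)** A *rule of order $D$* is a measurable test applied to ordered $D$-tuples of distinct observed points. It may depend on all model parameters, and each point may carry an independent random seed. The rule *links* $i$ to $j$ if it accepts a tuple beginning with $(i,j)$. It is *sound* if the expected number of accepted tuples whose first two points lie in different clusters is at most $N$.

Correlation tests, tests for vanishing minors and searches for a fixed pattern are all rules of this kind. They are sound whenever a union bound over tuples excludes their false links.

**Theorem 1.3 (Lower Bound)** *Fix $d\ge2$, $\kappa\in(0,1)$, $D\ge2$ and $a>\max\{a^*,1-2\kappa\}$. Take $\mathbf U_\ell=\mathbf G_\ell$, uniform $\boldsymbol\alpha_i$, $r_i=1$, and independent uniform labels in $[L]$ with $L=\lceil N^\kappa\rceil$. Suppose $n\ge(N/L)^6$ and $\rho\le n^{-1/2}N^{-a/2}$. For every sound rule of order $D$, the probability that point $1$ is linked to any point of its own cluster tends to zero.*

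In this model, one stage of our algorithm is a sound rule whose components are the clusters (Propositions 2.1 and 2.2 with $\beta=1-\kappa$). So $a^*$ is the exact threshold exponent for sound rules whenever $a^*\ge1-2\kappa$, and in particular for all $\kappa\ge1/2$.

## 2 Proofs

This section proves Theorems 1.2 and 1.3 from four lemmas. The lemmas, Theorem 1.1 and Proposition 1.1 are proved in Sect. 3.

An event holds *with overwhelming probability* if it fails with probability $N^{-\omega(1)}$. For a graph $H$, we write $v(H)$ and $e(H)$ for its numbers of vertices and edges. The rank $\operatorname{rk}(A)$ of an edge set is the size of a largest forest inside it. Put $\eta=N^{-h}$.

The algorithm uses a simple contrast. Two points in a cap of radius $\eta$ of one subspace nearly agree on every common coordinate. Unrelated points agree to that accuracy with probability about $\eta$. Caps therefore form dense spots in the graph of coincidences.

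Comparing nearby points on common coordinates goes back to [EBN12]. Finding dense spots through small witness graphs is the log-density method of [BCC+10], and related motif counts are used for block models with many communities in [CGV25]. Here the cap size is a free parameter, and optimizing it gives $a^*$.

### 2.1 Pre-Processing and Small Angles

Normalize the data by $\hat{\boldsymbol x}_i=\sqrt{|\Omega_i|}\,\boldsymbol x_i/\|\boldsymbol x_i\|$. For the analysis, define for $i\in\mathcal S_\ell$
$$\boldsymbol b_{\ell t}=\sqrt n\,\mathbf U_\ell^\top\boldsymbol e_t,\qquad \mathbf S_\ell=\mathbb E\,\mathbf U_\ell^\top\mathbf U_\ell,\qquad \tilde{\boldsymbol\alpha}_i=\frac{\boldsymbol\alpha_i}{(\boldsymbol\alpha_i^\top\mathbf S_\ell\boldsymbol\alpha_i)^{1/2}},\qquad u_{it}=\langle\boldsymbol b_{\ell t},\tilde{\boldsymbol\alpha}_i\rangle.$$
The $\boldsymbol b_{\ell t}$ are independent Gaussian vectors with covariance $\nu^2\mathbf I$. The eigenvalues of $\mathbf S_\ell$ lie in $[\nu^2,\mu d+1]$. Hence $\|\tilde{\boldsymbol\alpha}_i\|=N^{\pm o(1)}$, and within a cluster both $\boldsymbol\alpha\mapsto\tilde{\boldsymbol\alpha}$ and its inverse are $N^{o(1)}$-Lipschitz.

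**Lemma 2.1** *Under the assumptions of Theorem 1.2, with overwhelming probability:*

*(a) $|\hat x_{it}-u_{it}|\le N^{o(1)}\eta$ for all $i$ and all $t\in\Omega_i$;*

*(b) $|u_{it}-u_{jt}|\le N^{o(1)}\|\boldsymbol\alpha_i-\boldsymbol\alpha_j\|$ for all $t$ and all $i,j$ in a common cluster.*

The next lemma controls many small angles at once. It is used for both the upper and the lower bound.

**Lemma 2.2** *Let $E$ be the edge set of a multigraph. Let $(\eta_e)_{e\in E}$ be non-negative random variables such that*
$$\Pr(\eta_e\le s_e\text{ for all }e\in F)\le C\prod_{e\in F}s_e^q\tag{2.1}$$
*for every forest $F$ and all $s_e>0$. Put $E_j=\{e:\eta_e\le2^{-j}\}$. For any real set functions $\psi_1,\dots,\psi_J$,*
$$\mathbb E\prod_{j=1}^J2^{\psi_j(E_j)}\le C(J+1)^{|E|}\prod_{j=1}^J\max_{A\subseteq E}2^{\psi_j(A)-q\operatorname{rk}(A)}.$$

Condition (2.1) holds, with $C$ depending on $d$ and $|E|$, when the vertices carry independent uniform unit vectors in $\mathbb R^d$ and $\eta_e$ is the distance, or the sine of the angle, between the two endpoint vectors. To see this, integrate out the leaves of $F$ one at a time.

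### 2.2 The Witness Graph and the Algorithm

Since $a_0<a^*$, we can choose a rational number $k$ with
$$\frac q{1-\sqrt\kappa}<k<\frac{1-\sqrt\kappa}{a_0}.$$
Then $k>q\ge1$ and $g:=hk-\sqrt\kappa>0$.

Ruciński and Vince [RV86] proved that, whenever $1\le v-1\le e\le\binom v2$, some graph with $v$ vertices and $e$ edges satisfies $e(H')/(v(H')-1)\le e/(v-1)$ for every subgraph $H'$ with at least two vertices. Take such a graph with $e/(v-1)=k$, and let $H_0$ be an inclusion-minimal subgraph attaining the ratio $k$. Write $v_0=v(H_0)$. The graph $H_0$ is connected. Since $k$ is a multiple of $1/(v_0-1)$, every proper subgraph $H'$ of $H_0$ with at least two vertices satisfies
$$k(v(H')-1)-e(H')\ge1/(v_0-1).\tag{2.2}$$

Mark two vertices of $H_0$ as its ends. Glue $T$ copies end to end to form a *chain*. It has $w+1$ vertices and $kw$ edges, where $w=T(v_0-1)$. Choose the constant $T\ge2$ so that
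$$T\ge(v_0-1)/a_0,\qquad (1-\sqrt\kappa-1/w)/k>a_0.$$
The *witness graph* $H$ consists of $R=\lceil15/g\rceil$ chains that share their two outer ends and are otherwise disjoint. These two vertices are the *roots*. Put $\xi=1/e(H)$. For $\beta\in[1-\kappa,1]$, define
$$\zeta=\beta-qh,\qquad a_\beta=(\zeta-1/w)/k,\qquad \rho_\beta=n^{-1/2}N^{-a_\beta/2}.$$
Then $1-\sqrt\kappa\le\zeta<1$ and $a_0<a_\beta<1/q$. In particular, $\rho_\beta\le\rho$ and $\rho_\beta n\ge N^{1/(6q)}$.

**Algorithm (Coincidence Clustering).** Compute the $\hat{\boldsymbol x}_i$. Let $\beta$ run in decreasing order over the numbers $1-\kappa+j\xi\le1$, $j=0,1,\dots$. For each $\beta$, perform the following stage on the remaining points.

1. For this stage only, retain each observed entry independently with probability $\rho_\beta/\rho$.
2. Find all *witnesses*. A witness assigns distinct points to the vertices of $H$ and distinct coordinates to its edges. If an edge receives the endpoints $i,j$ and the coordinate $t$, then both entries must be retained and $|\hat x_{it}-\hat x_{jt}|\le N^\xi\eta$.
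3. Link the two root points of each witness. Output and remove every connected component with at least $N^\beta$ points.

The graph $H$ and the number of stages are constants, so exhaustive search takes polynomial time.

**Lemma 2.3** *For every $\beta\in[1-\kappa,1]$ the following hold.*

*(a) A subgraph of $H$ with $v'\ge1$ non-root vertices and $e'$ edges satisfies $\zeta v'-a_\beta e'\ge\min\{1/w,1-\zeta\}$.*

*(b) If $A\subseteq E(H)$ contains no path between the roots, then*
$$v(H)-\operatorname{rk}(A)+\zeta\operatorname{rk}(A)-a_\beta e(H)-h\,(e(H)-|A|)\le-13.$$

### 2.3 Success Conditions

**Proposition 2.1 (No False Discoveries)** *Run stage $\beta$ on a fixed collection of clusters, each of size at most $N^{\beta+\xi}$. The expected number of witnesses whose roots lie in different clusters is $O(N^{-10})$.*

*Proof* Write $e=e(H)$. There are only $N^{O(1)}$ assignments, so the failure event of Lemma 2.1 contributes $N^{-\omega(1)}$. Outside that event, every edge of a witness satisfies
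$$|u_{it}-u_{jt}|\le2N^\xi\eta.\tag{2.3}$$

Fix an assignment whose roots lie in different clusters. Let $F$ be the set of edges whose two points share a cluster. It contains no path between the roots. The required entries are retained with probability $\rho_\beta^{2e}$, independently of (2.3).

At the cost of a factor $\overline C^{\,v(H)}=N^{o(1)}$, take the coefficients of the assigned points to be uniform and independent of the bases. Given these coefficients, the differences in (2.3) are independent Gaussians, because their coordinates are distinct. The standard deviation is at least $N^{-o(1)}$ off $F$, and at least $N^{-o(1)}\|\boldsymbol\alpha_i-\boldsymbol\alpha_j\|$ on $F$. Thus (2.3) holds on all edges with probability at most
$$N^{\xi e+o(1)}\eta^{e-|F|}\,\mathbb E\prod_{ij\in F}\min\Big\{1,\frac\eta{\|\boldsymbol\alpha_i-\boldsymbol\alpha_j\|}\Big\}\le N^{1+o(1)}\sum_{A\subseteq F}\eta^{e-|A|+q\operatorname{rk}(A)}.$$
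For the last step, take $J=\lceil\log_2(1/\eta)\rceil$ and let $E_j$ be the set of edges of $F$ whose endpoint distance is at most $2^{-j}$. The product is at most $4^{|F|}\prod_{j\le J}2^{|E_j|-|F|}$, and Lemma 2.2 applies.

Now fix $A$ and sum over assignments with $A\subseteq F$. Each component of $(V(H),A)$ lies within a cluster. So there are at most $N^{v(H)-\operatorname{rk}(A)}N^{(\beta+\xi)\operatorname{rk}(A)}$ choices of points, and at most $n^e$ choices of coordinates. We have $n^e\rho_\beta^{2e}=N^{-a_\beta e}$ and $\xi\operatorname{rk}(A)\le1$. By Lemma 2.3(b), this $A$ contributes at most $N^{-13+2+o(1)}$. There are boundedly many sets $A$. □

**Proposition 2.2 (Connectivity)** *Fix a cluster with at least $N^\beta/2$ points. With overwhelming probability, the witnesses of stage $\beta$ inside this cluster connect it.*

*Proof* Apply Chernoff's inequality to the caps of radius $\eta/6$ around an $\eta/6$-net of the sphere. With overwhelming probability, every cap of radius $\eta/3$ contains at least $N^{\zeta-o(1)}$ coefficient vectors of the cluster. Following a geodesic in steps of at most $\eta/3$, which is possible since $d\ge2$, shows that the pairs at distance at most $\eta$ form a connected graph. It suffices to link each such pair $i,j$.

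Condition on the bases and coefficients. Let $\Gamma$ be the set of other points of the cluster whose coefficients are within $\eta$ of $\boldsymbol\alpha_i$. Let $Z$ count the assignments with roots $i,j$, all other points in $\Gamma$, and all required entries retained. On the event of Lemma 2.1, each such assignment is a witness.

Entries are retained independently with probability $\rho_\beta$. Janson's inequality [JŁR00, Theorem 2.14] gives
$$\Pr(Z=0)\le\exp\big(-(\mathbb EZ)^2/(2\bar\Delta)\big).$$
Here $\bar\Delta$ is the sum of the probabilities that both assignments are retained, over ordered pairs of assignments that share an entry, equal pairs included.

Classify such a pair by the shared entries of its second assignment. Suppose they involve $v'$ non-root vertices, both entries of $e'$ edges, and exactly one entry of $f'$ edges. Given the first assignment, the points and coordinates involved have $O(1)$ choices. Therefore
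$$\frac{\bar\Delta}{(\mathbb EZ)^2}\le C\max\Big[|\Gamma|^{v'}N^{-a_\beta e'}(\rho_\beta n)^{f'}\Big]^{-1},$$
where the maximum is over non-empty patterns of shared entries.

If $v'\ge1$, the bracket is $N^{\Omega(1)}$ by Lemma 2.3(a). If $v'=0$, then $e'=0$ because the roots are not adjacent, so $f'\ge1$ and the bracket is at least $\rho_\beta n=N^{\Omega(1)}$. Hence $\Pr(Z=0)\le\exp(-N^{\Omega(1)})$. Take a union bound over $i,j$. □

**Proof of Theorem 1.2** We show by induction that stage $\beta$ starts with exactly the clusters of size less than $N^{\beta+\xi}$. This holds at the first stage, where $\beta+\xi>1$.

Apply Propositions 2.1 and 2.2 to this deterministic collection. Every component lies within a cluster, and every cluster of size at least $N^\beta$ is a component. The stage therefore outputs and removes exactly those clusters. The last stage has $\beta=1-\kappa$, and the total failure probability is $O(N^{-10})$. □

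### 2.4 Splitting a Certificate

We now work in the model of Theorem 1.3. The plan is to show that, outside a rare event, a small set of points from the cluster of point $1$ is better explained by several clusters than by one. Removing rare dense configurations before bounding likelihood ratios is also the strategy of [DMW23].

Put $\gamma(k)=q/\max\{q,k-q\}$ for real $k\ge1$. If $k\le2q$, then $ak+\kappa\gamma(k)\ge a+\kappa>1-\kappa$. If $k>2q$, then
$$ak+\kappa\gamma(k)=aq+a(k-q)+\frac{\kappa q}{k-q}\ge(\sqrt{aq}+\sqrt\kappa)^2-\kappa>1-\kappa.$$
So we may fix $\varepsilon\in(0,\kappa)$ with
$$ak+\kappa\gamma(k)\ge1-\kappa+2\varepsilon\qquad\text{for all }k\ge1.\tag{2.4}$$

Call a set $B$ of points *plain* if no coordinate is observed by three of them. Its *overlap multigraph* $H_B$ has one edge for each coordinate observed by two of them. Let $X_e,X_e'$ be the two values on edge $e$, multiplied by $\sqrt n$.

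Given the masks and coefficients, different coordinates are independent, and each scaled value is standard normal. For an edge with endpoints $i,j$, the correlation is $\langle\boldsymbol\alpha_i,\boldsymbol\alpha_j\rangle$ if they share a cluster, and zero otherwise. The density ratio of correlation $\theta$ to correlation zero is
$$\phi(\theta;X,X')=\frac1{\sqrt{1-\theta^2}}\exp\Big(\frac{X^2}2-\frac{(X-\theta X')^2}{2(1-\theta^2)}\Big).$$
For a partition $\pi$ of $B$, give each block an independent Haar orthogonal matrix, and set
$$\mathcal L_\pi=\mathbb E_{\mathbf O}\prod_{e=ij\text{ crossing }\pi}\phi\big(\langle\mathbf O_{\pi(i)}\boldsymbol\alpha_i,\mathbf O_{\pi(j)}\boldsymbol\alpha_j\rangle;X_e,X_e'\big).$$

Let $\mathcal F_\pi$ be generated by the masks, the data, the seeds and the Gram matrices of the coefficients within the blocks of $\pi$. Compare the law in which $B$ is one cluster with the law in which its blocks are separate clusters. Under the second law, conditioning on $\mathcal F_\pi$ leaves the orientations of the blocks independent and uniform. Hence $\mathcal L_\pi$ is the likelihood ratio of the first law to the second on $\mathcal F_\pi$.

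Call $B$ *splittable* if it is plain and some partition $\pi$ with at least two blocks satisfies
$$\mathcal L_\pi\le(N^{-\varepsilon}L)^{|\pi|-1}.\tag{2.5}$$

**Lemma 2.4** *With probability $1-o(1)$, every subset $B$ of the cluster of point $1$ with $1\in B$ and $2\le|B|\le D$ is splittable.*

**Proof of Theorem 1.3** Let $\mathcal C$ be the event that the tuple $(1,\dots,D)$ is accepted. The labels induce a given partition $\tau$ of $[D]$ with probability $p(\tau)=(1+o(1))L^{|\tau|-D}$. Let $\Pr_\tau$ be the conditional law, and let $B_\tau$ be the block containing $1$. Let $\mathcal G_\tau$ be the event that every $B\subseteq B_\tau$ with $1\in B$ and $|B|\ge2$ is splittable. Put
$$f(\tau)=p(\tau)\Pr{}_\tau(\mathcal C\cap\mathcal G_\tau).$$

Suppose $|B_\tau|\ge2$. For a partition $\pi$ of $B_\tau$, let $\tau^\pi$ be the corresponding refinement of $\tau$. On $\mathcal G_\tau$, the set $B_\tau$ is plain, some $\pi$ satisfies (2.5), and $\mathcal G_{\tau^\pi}$ holds.

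The event $\mathcal C\cap\mathcal G_{\tau^\pi}$ is determined by $\mathcal F_\pi$ and the points outside $B_\tau$. Those points are independent of the points of $B_\tau$ and have the same law under $\tau$ and $\tau^\pi$. Changing measure gives
$$f(\tau)\le\sum_{|\pi|\ge2}p(\tau)(N^{-\varepsilon}L)^{|\pi|-1}\Pr{}_{\tau^\pi}(\mathcal C\cap\mathcal G_{\tau^\pi})\le2N^{-\varepsilon}\sum_{|\pi|\ge2}f(\tau^\pi).$$
Start from a partition with $2\in B_\tau$, and iterate until $1$ and $2$ are separated. This takes fewer than $D$ steps and yields
$$f(\tau)\le C_DN^{-\varepsilon}\Pr(\mathcal C,\ 1\text{ and }2\text{ lie in different clusters}).$$

Multiply by the number of tuples beginning with point $1$. By soundness and exchangeability, the right side becomes at most $C_DN^{-\varepsilon}$. So the probability that the event of Lemma 2.4 holds and point $1$ has a correct link is $O(N^{-\varepsilon})$. □

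## 3 Technical Details

**Proof of Lemma 2.1** Gaussian tails and Bernstein's inequality give, with overwhelming probability,
$$\max_{\ell,t}\|\boldsymbol b_{\ell t}\|\le N^{o(1)},\qquad\max_\ell\|\mathbf U_\ell^\top\mathbf U_\ell-\mathbf S_\ell\|\le N^{o(1)}n^{-1/2}.$$
The first bound proves (b) and gives $|u_{it}|\le N^{o(1)}$. The second gives $|\|\boldsymbol u_i\|^2/n-1|\le N^{o(1)}n^{-1/2}$. By Bernstein's inequality over the masks, both $|\Omega_i|/(\rho n)$ and $\|\mathbf P_i\boldsymbol u_i\|^2/(\rho n)$ are within $N^{o(1)}(\rho n)^{-1/2}$ of $1$.

Next,
$$4h+a^*=\frac{(1-\sqrt\kappa)(1+3\sqrt\kappa)}q\le\frac4{3q},$$
so $(\rho n)^{-1/2}\le(nN^{-a_0})^{-1/4}\le\eta$. Since $\boldsymbol y_i$ is a positive multiple of $\boldsymbol u_i$, this proves (a) for unaltered data.

On the scale of $\boldsymbol u_i$, the adversary changes each entry by at most $2\eta$. This changes the norm of the observed vector by a relative amount $O(\eta)$, so (a) still holds. □

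**Proof of Lemma 2.2** There are $(J+1)^{|E|}$ nested sequences $A_1\supseteq\dots\supseteq A_J$. Given one, take a maximal forest of $A_J$ and extend it successively to maximal forests of $A_{J-1},\dots,A_1$. The resulting forest $F$ has $|F\cap A_j|=\operatorname{rk}(A_j)$ for every $j$. By (2.1),
$$\Pr(E_j=A_j\text{ for all }j)\le C\prod_{e\in F}2^{-q\,\#\{j:\,e\in A_j\}}=C\prod_j2^{-q\operatorname{rk}(A_j)}.$$
Multiply by $\prod_j2^{\psi_j(A_j)}$ and sum over the sequences. □

**Proof of Lemma 2.3** Rank is additive over the copies of $H_0$ in a chain. Hence every edge set $A$ in a chain satisfies $|A|\le k\operatorname{rk}(A)$.

(a) Split the subgraph by chains, and then into components within each chain. The quantity $\zeta v'-a_\beta e'$ is additive, and a component without non-root vertices has no edges. So consider one connected subgraph of a chain with $v'\ge1$.

If it contains at most one root, then $e'\le kv'$ and $\zeta v'-a_\beta e'\ge v'/w$.

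If it contains both roots, it contains every gluing vertex. Suppose it has $v_s\ge2$ vertices and $e_s$ edges in the $s$th copy of $H_0$. Then
$$\zeta(v_s-1)-a_\beta e_s=\frac{v_s-1}w+a_\beta\big(k(v_s-1)-e_s\big)\ge\frac1T.$$
Indeed, for the whole copy the first term equals $1/T$. For a proper subgraph, (2.2) makes the second term at least $a_0/(v_0-1)\ge1/T$. Summing over $s$ gives $\zeta(v'+1)-a_\beta e'\ge1$, as required.

(b) Suppose $A$ divides the $s$th chain into $p_s\ge2$ components, counting isolated vertices. Then
$$v(H)-\operatorname{rk}(A)=2+\sum_s(p_s-2),\qquad\operatorname{rk}(A)=\sum_s(w+1-p_s),\qquad e(H)-|A|\ge k\sum_s(p_s-1).$$
Since $(\zeta-a_\beta k)w=1$ and $\zeta+hk-1\ge g$, the expression in (b) is at most
$$2+\sum_s(p_s-1)(1-\zeta-hk)\le2-Rg\le-13.\qquad\square$$

**Proof of Lemma 2.4** Put $M=N/L\le N^{1-\kappa}$. The cluster of point $1$ fails to be plain with probability $O(M^3n\rho^3)=o(1)$. In expectation, it has at most $M^{v-1}$ subsets of size $v$ that contain $1$.

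A given set of at most $D$ points has at least $e$ overlap edges with probability at most $(D^2N^{-a})^e$. By a union bound we may restrict to $e\le(D+1)/a$, which leaves finitely many multigraphs. If $H_B$ is disconnected, its partition into components has $\mathcal L_\pi=1$, and $B$ is splittable. So fix a set $B$ within one cluster, and condition on masks for which $B$ is plain and $H_B$ is connected, with $v$ vertices and $e$ edges.

*Step 1: decomposing the multigraph.* We use the standard contraction of densest parts, as in the principal partition of a graph [CGHL92]. Let $\pi_1$ be the partition into singletons. Write $H_B/\pi_l$ for the multigraph with the blocks of $\pi_l$ contracted and loops deleted, and $\operatorname{rk}_l$ for its rank function.

In $H_B/\pi_l$, choose a set of $w_l+1\ge2$ vertices whose induced edge set $K_l$ maximizes $k_l=|K_l|/w_l$. Merge these vertices to obtain $\pi_{l+1}$, and continue until one block remains. Connectivity gives $k_l\ge1$. Also $k_{l+1}\le k_l$: otherwise the next chosen set, with the last merge undone, would have had ratio above $k_l$. We have
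$$|\pi_i|-1=\sum_{l\ge i}w_l,\qquad e=\sum_lk_lw_l.$$

For an edge set $A$, put $\varrho_l(A)=\operatorname{rk}_l(A\cap K_l)$. If all edges of $A$ cross $\pi_i$, then
$$|A\cap K_l|\le k_l\varrho_l(A),\qquad\operatorname{rk}_i(A)\ge\sum_{l\ge i}\varrho_l(A).\tag{3.1}$$
The first inequality is the maximality of $k_l$, applied to each component. For the second, choose a maximal forest of $A\cap K_l$ in $H_B/\pi_l$ for each $l\ge i$. Their union is a forest in $H_B/\pi_i$, because the edges of highest level $l$ on a cycle would contain a cycle in $H_B/\pi_l$.

*Step 2: bounding one edge.* Put $\delta_e=\big||X_e|-|X_e'|\big|$. For $|\theta|<1$, let $s=\sqrt{1-\theta^2}$ and $z=|X_e-\theta X_e'|/s$. Since $1-|\theta|\le s$, we have $\delta_e/s\le z+|X_e'|$. Together with $ze^{-z^2/2}\le1$, this gives
$$\phi(\theta;X_e,X_e')\max\{s,\delta_e\}\le e^{X_e^2/2}(1+|X_e'|).$$
Let $\eta_e$ be the sine of the true angle between the coefficients at the ends of $e$. Then
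$$\phi(\theta;X_e,X_e')\le\frac{\Xi_e}{\max\{s,\eta_e\}},\qquad\Xi_e:=e^{X_e^2/2}(1+|X_e'|)\max\{1,\eta_e/\delta_e\}\ge1.\tag{3.2}$$

Given the coefficients and $X_e$, the variable $X_e'$ is Gaussian with standard deviation $\eta_e$. So the conditional probability that $\delta_e/\eta_e\le u$ is at most $2u$.

Set $J=\lceil\log^2N\rceil$. Call $e$ *regular* if $|X_e|,|X_e'|\le\log N$ and both $\eta_e$ and $\delta_e/\eta_e$ are at least $2^{-J}$. All edges are regular with overwhelming probability. Given the coefficients, the variables $\Xi_e\mathbf 1\{e\text{ regular}\}$ are independent. Each has conditional mean $O(J\log^2N)$, by integrating first over $X_e'$ and then over $|X_e|\le\log N$.

*Step 3: a mixed moment.* Assume all edges are regular. Put $E_j=\{e:\eta_e\le2^{-j}\}$, and define $E_j'$ in the same way from the rotated coefficients, for edges crossing $\pi_i$. By (3.2),
$$\mathcal L_{\pi_i}\le C\prod_e\Xi_e\cdot\mathbb E_{\mathbf O}\prod_{j\le J}2^{|E_j'\cap E_j|}.$$
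The rotated sines satisfy (2.1) in $H_B/\pi_i$, as one sees by integrating out the rotation of one leaf at a time. Apply Lemma 2.2 with $\psi_j(A)=|A\cap E_j|$. The maximum is attained on a subset of $E_j$, so (3.1) gives
$$\mathcal L_{\pi_i}\le N^{o(1)}\prod_e\Xi_e\prod_{j\le J}2^{\sum_{l\ge i}(k_l-q)_+\varrho_l(E_j)}.$$

Let $\gamma_l=\gamma(k_l)$ and $\gamma_0=0$. These numbers are non-decreasing and at most $1$, and $\gamma_l(k_l-q)_+\le q$. Hence
$$W:=\prod_i\mathcal L_{\pi_i}^{\gamma_i-\gamma_{i-1}}\le N^{o(1)}\prod_e\Xi_e\prod_{j\le J}2^{q\sum_l\varrho_l(E_j)}\le N^{o(1)}\prod_e\Xi_e\prod_{j\le J}2^{q\operatorname{rk}(E_j)},$$
where the last step is (3.1) with $i=1$. Step 2 and Lemma 2.2, now with $\psi_j=q\operatorname{rk}$, give $\mathbb E[W\mathbf 1\{\text{all edges regular}\}]\le N^{o(1)}$.

*Step 4: counting.* If $B$ is not splittable, (2.5) fails for every $\pi_i$ with at least two blocks. Then $W\ge N^{(\kappa-\varepsilon)\sum_l\gamma_lw_l}$. By Markov's inequality, the expected number of unsplittable sets with this multigraph is at most
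$$N^{o(1)}M^{v-1}N^{-ae}N^{-(\kappa-\varepsilon)\sum_l\gamma_lw_l}\le N^{o(1)+\sum_lw_l(1-\kappa-ak_l-\kappa\gamma_l+\varepsilon)}.$$
By (2.4), this is at most $N^{-\varepsilon+o(1)}$. Sum over the finitely many multigraphs. □

**Proof of Theorem 1.1** Put $s=1/(1+\sigma^2)$. For $i\in\mathcal S_\ell$, let $\boldsymbol v_i=\mathbf U_\ell\boldsymbol\alpha_i$ and $\boldsymbol w_i=\sqrt s(\boldsymbol v_i+\sigma\boldsymbol z_i)$. The cosine $\hat\theta_{ij}$ of $\boldsymbol x_i,\boldsymbol x_j$ equals that of $\mathbf P_i\boldsymbol w_i,\mathbf P_j\boldsymbol w_j$.

A uniform unit vector in $\mathbb R^{d_\ell}$ is sub-Gaussian with variance proxy $1/d_\ell$. Each estimate below involves at most two coefficient vectors, so non-uniformity multiplies its failure probability by at most $\overline C^2$. With probability $1-O(N^{-10})$, for all $i\ne j$,
$$\|\boldsymbol w_i\|_\infty^2\le C\mu\Lambda/n,\qquad\big|\|\boldsymbol w_i\|^2-1\big|+\big|\langle\boldsymbol w_i,\boldsymbol w_j\rangle-s\langle\boldsymbol v_i,\boldsymbol v_j\rangle\big|\le C\sqrt{\Lambda/n}.$$
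For $i\in\mathcal S_k$ and $j\in\mathcal S_\ell$ with $k\ne\ell$, apply the sub-Gaussian bound to each row of $\mathbf U_k^\top\mathbf U_\ell$ against $\boldsymbol\alpha_j$, and then to $\boldsymbol\alpha_i$. With the same probability,
$$|\langle\boldsymbol v_i,\boldsymbol v_j\rangle|\le C\Lambda\chi_{k\ell}/\sqrt{d_kd_\ell}\le1/(16\sqrt d).$$

Condition on these events. The sum $\rho^{-2}\langle\mathbf P_i\boldsymbol w_i,\mathbf P_j\boldsymbol w_j\rangle$ has mean $\langle\boldsymbol w_i,\boldsymbol w_j\rangle$. Its variance and its summands are bounded by $C\mu\Lambda/(\rho^2n)$. By Bernstein's inequality, with probability $1-O(N^{-10})$ all these sums deviate by at most $C\Delta$, where
$$\Delta=\frac\Lambda\rho\sqrt{\frac\mu n}\le\frac s{K_0\sqrt d}.$$
The same bound holds for $\rho^{-1}\|\mathbf P_i\boldsymbol w_i\|^2$, where $\rho$ replaces $\rho^2$. For large $K_0$ we obtain $|\hat\theta_{ij}/\rho-s\langle\boldsymbol v_i,\boldsymbol v_j\rangle|\le s/(16\sqrt d)$. So there are no false links, and two points of one cluster are linked whenever $|\langle\boldsymbol\alpha_i,\boldsymbol\alpha_j\rangle|\ge1/(4\sqrt d)$.

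A uniform unit vector violates this last inequality against a fixed unit vector with probability at most $1/4$. Given two points of a cluster, each other point of it therefore satisfies the inequality against both with probability at least $\underline C/2$. All such pairs have a common neighbor, except with probability at most $N^2\max_\ell e^{-\underline C(N_\ell-2)/2}=O(N^{-10})$. □

**Proof of Proposition 1.1** We combine random signs, as in [Eve26], with an edgewise change of distribution of the kind used in [BBH18]. Let $\mathbf U_0$ consist of $n/d$ stacked copies of $\sqrt{d/n}\,\mathbf I_d$. Obtain each $\mathbf U_\ell$ by multiplying the rows of $\mathbf U_0$ by independent uniform signs. Then $\mu=1$. By Hoeffding's and Chernoff's inequalities, the affinity and size conditions hold with probability $1-o(1)$.

Given the planted graph, draw the coefficients and masks. Put $K=\lceil2/a\rceil$. Except with probability at most $nN^3\rho^3+N^2(\rho^2n)^{K+1}=o(1)$, no coordinate is observed three times and no pair shares more than $K$ coordinates.

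It remains to generate the observed signs. If a pair shares $m\le K$ coordinates, the vector of products of their signs should be $\mathbf 1$ for equal labels, and uniform on $\{\pm1\}^m$ otherwise. If the pair is adjacent, use $\mathbf 1$. If not, sample from $(\mathrm{Unif}-p\delta_{\mathbf 1})/(1-p)$, which is a probability law since $p\le2^{-m}$. Finally, draw one independent uniform sign for each observed coordinate, which fixes the remaining freedom.

On the good event for the masks, this gives exactly the required data law, with the planted partition as its clusters. Run the clustering method on these data. □

## 4 Concluding Remarks

The rate $n^{-1/2}$ is attainable with unknown norms. For worst-case subspaces and more than $\sqrt N$ clusters, a polynomial improvement would solve a planted coloring problem believed to be hard. For random or smoothed subspaces, the rate can be lowered by any factor $N^{a_0/2}$ with $a_0<(1-\sqrt\kappa)^2/(d-1)$.

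These results have three limitations. First, Theorem 1.2 is asymptotic, and we report no experiments. The exponent of its running time is large and the gain is modest: $a^*\approx0.086$ for $d=2$ and $\kappa=1/2$. Second, it tolerates only polynomially small noise; for larger noise our guarantee is Theorem 1.1. Third, Theorem 1.3 covers sound certificate rules, not all efficient algorithms. Whether any polynomial-time method can pass $a^*$ when $L\ge\sqrt N$ remains open.

## References

[BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.

[BCC+10] A. Bhaskara, M. Charikar, E. Chlamtac, U. Feige, A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. STOC, 2010.

[CGHL92] P. Catlin, J. Grossman, A. Hobbs, H.-J. Lai. Fractional arboricity, strength, and principal partitions in graphs and matroids. *Discrete Appl. Math.* 40, 1992.

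[CGV25] A. Carpentier, C. Giraud, N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. Preprint, 2025.

[CJW17] Z. Charles, A. Jalali, R. Willett. Subspace clustering with missing and corrupted data. arXiv:1707.02461.

[CLC+21] C. Cai, G. Li, Y. Chi, H. V. Poor, Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Ann. Statist.* 49, 2021.

[DMW23] A. Dhawan, C. Mao, A. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135.

[EBN12] B. Eriksson, L. Balzano, R. Nowak. High-rank matrix completion and subspace clustering with missing data. arXiv:1112.5629.

[Eve26] B. Even. Clustering Gaussian mixtures with missing data: computational and statistical thresholds. arXiv:2612.03565.

[HB15] R. Heckel, H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Trans. Inform. Theory* 61, 2015.

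[JŁR00] S. Janson, T. Łuczak, A. Ruciński. *Random Graphs*. Wiley, 2000.

[KVWX23] P. Kothari, S. Vempala, A. Wein, J. Xu. Is planted coloring easier than planted clique? arXiv:2303.00252.

[PN16] D. Pimentel-Alarcón, R. Nowak. The information-theoretic requirements of subspace clustering with missing data. ICML, 2016.

[RV86] A. Ruciński, A. Vince. Strongly balanced graphs and random graphs. *J. Graph Theory* 10, 1986.

[SI20] B. Shi, S. S. Iyengar. *Mathematical Theories of Machine Learning – Theory and Applications*. Springer, 2020.

[ST04] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

[TV18] M. Tsakiris, R. Vidal. Theoretical analysis of sparse subspace clustering with missing entries. ICML, 2018.

[WX16] Y.-X. Wang, H. Xu. Noisy sparse subspace clustering. *J. Mach. Learn. Res.* 17, 2016.
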